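\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Short proofs for cost sharing in the speed scaling deadline game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deadline game of D\"urr, Je\.z and V\'asquez, players choose deadlines for their jobs and then share the energy bill of a single variable speed processor. These authors proved that under \emph{proportional cost sharing} the game need not have a pure Nash equilibrium. We prove this for the same two player instance in three short cases, without computing any best response. We also give short proofs of their results on \emph{marginal cost sharing}: a pure equilibrium exists, best response play may never reach one, and the total charge is between $1$ and $\alpha$ times the energy used. Here running at speed $s$ takes power $s^\alpha$, and all proofs hold for every $\alpha>1$.
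\end{abstract}

\paragraph{keywords}
speed scaling, scheduling games, cost sharing, pure Nash equilibria.

\section{Introduction}

A processor can serve its users sooner by running faster, but then it spends more energy on the same work. The standard model of this trade-off is due to Yao, Demers and Shenker~\cite{YDS}. When the processor is shared, someone must decide who pays for the energy, and this decision affects how much speed the users ask for.

D\"urr, Je\.z and V\'asquez~\cite{DJV} studied this question as a game in which every user picks a deadline for his job. Their first theorem states that the most natural rule, billing each user for the energy of his own job, can leave the game without a pure Nash equilibrium. They then showed that billing marginal costs restores existence and overcharges by a factor of at most $\alpha$, although best response play may go on forever. Other games in this model, with different strategies or different mechanisms, are treated in~\cite{Vasquez,DJV2,AC}.

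The only earlier proof of the non-existence theorem that we know is the one in~\cite{DJV}. It determines the whole best response function for two identical players. To do so it compares four candidate minima and orders six thresholds, through a series of transcendental inequalities in $\alpha$, some of which assume $\alpha\geq2$. It ends by inspecting this function for fixed points.

In this paper we show that none of these comparisons is needed. The idea is to impose the optimality conditions of both players at once: if the two jobs run at different speeds, then these conditions force the speeds to be equal. The profiles with equal speeds are excluded by two observations, a flat piece and a kink in the charge, which already occur in the proof of Lemma~1 of~\cite{DJV}. Section~\ref{sec:prop} contains the complete argument.

Section~\ref{sec:marg} treats marginal cost sharing. One formula for the optimal energy gives both the existence of equilibria and the bound on the charges, and a compactness argument replaces the eight cases used in~\cite{DJV} to follow best response play. Theorems~\ref{thm:prop}--\ref{thm:charge} are the theorems with the same numbers in the arXiv version of~\cite{DJV}, stated here for all $\alpha>1$. The examples also come from that paper.

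\section{The model}

There are $n$ players. Player $i$ owns a job with workload $w_i>0$, release time $r_i\geq0$ and priority $p_i>0$. His strategy is a deadline $d_i>r_i$. A single processor must execute each job $i$ within its \emph{window} $[r_i,d_i)$, and preemption is allowed. At speed $s$ it performs $s$ units of work and consumes $s^\alpha$ units of energy per time unit, where $\alpha>1$ is fixed. Given the profile $d=(d_1,\ldots,d_n)$, the processor follows a schedule of minimum energy, and we denote this energy by $E(d)$.

Player $i$ minimizes his \emph{penalty} $p_id_i+b_i(d)$, where the charge $b_i$ is given by one of two rules.
\begin{description}
\item[proportional cost sharing] The charge is the energy $e_i(d)$ spent while job $i$ is running.
\item[marginal cost sharing] The charge is $E(d)-E(d_{-i})$, where $E(d_{-i})$ is the minimum energy needed for all jobs other than $i$.
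\end{description}
A profile is a \emph{pure Nash equilibrium} if each deadline minimizes its owner's penalty, given the other deadlines. Using the waiting cost $p_i(d_i-r_i)$ in place of $p_id_i$ shifts each penalty by a constant, so that variant is covered as well.

\section{Proportional cost sharing}\label{sec:prop}

The \emph{unit instance} has two players, with $w_1=w_2=p_1=p_2=1$ and $r_1=r_2=0$.

\begin{theorem}\label{thm:prop}
For every $\alpha>1$, the unit instance has no pure Nash equilibrium under proportional cost sharing.
\end{theorem}

We first write down the charges. One unit of work, done at constant speed in time $x$, takes energy $c(x)=x^{1-\alpha}$. All we use about this function is that $c'$ is negative and strictly increasing.

\begin{fact}\label{fact:two}
In the unit instance with $d_1\leq d_2$, we have $e_i(d)=c(\ell_i)$, where
\[
\ell_1=\min\{d_1,\,d_2/2\},\qquad \ell_2=d_2-\ell_1 .
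\]
\end{fact}

\begin{proof}
By convexity each job runs at constant speed, so job $i$ uses energy $c(\ell_i)$ if its total running time is $\ell_i$. The running times are feasible exactly when $\ell_1\leq d_1$ and $\ell_1+\ell_2\leq d_2$. As $c$ decreases, the second constraint is tight at the optimum. The energy $c(\ell_1)+c(d_2-\ell_1)$ is strictly convex in $\ell_1$ and symmetric about $d_2/2$, so $\ell_1$ is the feasible value closest to $d_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Suppose that $(d_1,d_2)$ is an equilibrium. By symmetry we may assume $d_1\leq d_2$.
\begin{description}
\item[Case $d_2<2d_1$:] Player~1 gains by lowering his deadline slightly, since his charge remains $c(d_2/2)$.

\item[Case $d_2>2d_1$:] Near this profile the two penalties are $d_1+c(d_1)$ and $d_2+c(d_2-d_1)$. Each has derivative zero in its owner's deadline, so
\[
c'(d_1)=-1=c'(d_2-d_1).
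\]
Since $c'$ is injective, $d_2=2d_1$, a contradiction.

\item[Case $d_2=2d_1$:] If player~2 announces $y$, his penalty is $y+c(y/2)$ for $d_1\leq y\leq d_2$, and $y+c(y-d_1)$ for $y\geq d_2$. At the minimum $y=d_2$, the left and right derivatives must satisfy
\[
1+\tfrac12c'(d_1)\;\leq\;0\;\leq\;1+c'(d_1),
\]
which contradicts $c'(d_1)<0$.\qedhere
\end{description}
\end{proof}

\section{Marginal cost sharing}\label{sec:marg}

We now turn to arbitrary instances and to the second rule. Let $D=\prod_j(r_j,\infty)$ be the set of profiles. As in~\cite{DJV}, we use the function
\[
\Phi(d)=\sum_j p_jd_j+E(d).
\]
It differs from the penalty of player $i$ by a term independent of $d_i$, so it is an exact potential~\cite{MS}. In particular, the best responses of player $i$ are the minimizers of $\Phi$ in the coordinate $d_i$.

We need only the following basic property of optimal schedules~\cite{YDS}.

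\begin{fact}\label{fact:opt}
A minimum energy schedule exists. In it, each job $j$ runs at a constant speed $s_j$, and the processor's speed is at least $s_j$ throughout the window of $j$.
\end{fact}

\begin{proof}
Cut time into slots at the release times and deadlines. By strict convexity we need only consider schedules with constant speed in each slot. The energy is then a continuous function of the amounts of work of each job in each slot. These amounts range over a compact set, so a minimum exists. If a job ran in some slot while another slot of its window was slower, moving a little of its work to the slower slot would save energy.
\end{proof}

Thus $e_j(d)=w_js_j^{\alpha-1}$. The next lemma is Lagrangian duality written out for this problem. The dual function is known, and was used by Gupta, Krishnaswamy and Pruhs~\cite{GKP} to analyze online algorithms.

\begin{lemma}\label{lem:dual}
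For $v\in[0,\infty)^n$ let $u(t)=\max\{v_j: r_j\leq t<d_j\}$, with $\max\emptyset=0$, and let
\[
L(d,v)=\alpha\sum_j w_jv_j^{\alpha-1}-(\alpha-1)\int u(t)^\alpha\,\mathrm{d}t .
\]
Then $E(d)\geq L(d,v)$, with equality for $v=(s_1,\ldots,s_n)$.
\end{lemma}

\begin{proof}
Let $s(t)$ be the speed of the optimal schedule. A convex function lies above its tangents, so at all times
\[
s^\alpha\geq\alpha u^{\alpha-1}s-(\alpha-1)u^\alpha .
\]
While job $j$ runs we have $u\geq v_j$, and hence $\int u^{\alpha-1}s\geq\sum_jw_jv_j^{\alpha-1}$. Integrating the displayed inequality therefore gives $E(d)\geq L(d,v)$. For $v=(s_1,\ldots,s_n)$, Fact~\ref{fact:opt} gives $u=s$, and so $L(d,v)=\alpha E(d)-(\alpha-1)E(d)=E(d)$.
\end{proof}

\subsection{Existence of equilibria}

We follow~\cite{DJV} in minimizing the potential. Lemma~\ref{lem:dual} supplies the regularity that this requires.

\begin{corollary}\label{cor:exist}
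The potential $\Phi$ attains a minimum on every non-empty relatively closed subset of $D$. In particular, every instance has a pure Nash equilibrium under marginal cost sharing.
\end{corollary}

\begin{proof}
For fixed $v$ the function $L(d,v)$ is continuous in $d$, since moving a deadline by $\varepsilon$ changes the bounded function $u$ only on an interval of length $\varepsilon$. So $E=\max_vL(\cdot,v)$ is lower semicontinuous, and so is $\Phi$. Moreover, $\Phi(d)\leq K$ implies $p_jd_j\leq K$ and $w_j^\alpha(d_j-r_j)^{1-\alpha}\leq K$ for all $j$, which confines $d$ to a compact subset of $D$. This proves the first claim. A minimizer of $\Phi$ over all of $D$ is an equilibrium.
\end{proof}

\subsection{Best response play need not stop}

The sequence of moves below is the one found in~\cite{DJV}. By starting it near a global minimum of $\Phi$, we avoid comparing its moves with distant deviations.

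\begin{theorem}\label{thm:conv}
For every $\alpha>1$, the unit instance under marginal cost sharing has a profile from which alternating best responses converge to a pure Nash equilibrium, but never reach an equilibrium.
\end{theorem}

\begin{proof}
The functions $f(x)=2x+c(x)$ and $g(x)=x+c(x)$ are strictly convex, with minimizers $\rho=(\frac{\alpha-1}{2})^{1/\alpha}$ and $\tau=(\alpha-1)^{1/\alpha}>\rho$. For $d_1\leq d_2$, Fact~\ref{fact:two} gives
\[
\Phi(d)=(d_1-\ell_1)+f(\ell_1)+g(\ell_2).
\]
Hence the only global minimizers of $\Phi$ are $d^*=(\rho,\rho+\tau)$ and its mirror image. Take an open rectangle $U=I\times J$ around $d^*$ on which $d_2>2d_1>0$. Then $I$ and $J$ are disjoint, and $\Phi(d)=f(d_1)+g(d_2-d_1)$ on $U$. Put $U'=J\times I$. By Corollary~\ref{cor:exist}, best responses exist, and $\Phi$ has a minimum $m>\Phi(d^*)$ on $D\setminus(U\cup U')$.

Start at $(x,x+\tau)\in U$, with $x>\rho$ so close to $\rho$ that the potential is below $m$. Best responses never raise the potential, so the play stays in $U\cup U'$. Going from $U$ to $U'$ would change both deadlines at once, so the play stays in $U$.

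As $U$ is open, any best response $x'$ of player~1 satisfies
\begin{equation}\label{eq:foc}
f'(x')=g'(\tau+x-x').
\end{equation}
The left side has the sign of $x'-\rho$, and the right side has the sign of $x-x'$. These two numbers have a positive sum, so both are positive, that is, $\rho<x'<x$. Player~2 then sets $g'(d_2-x')$ to zero by choosing $x'+\tau$, and the argument repeats with $x'$ in place of $x$.

At no step is the mover's current deadline a best response, so no profile visited is an equilibrium. The deadlines of player~1 decrease to a limit $\bar x\geq\rho$, and \eqref{eq:foc} gives $f'(\bar x)=g'(\tau)=0$. Thus $\bar x=\rho$ and the play converges to $d^*$.
\end{proof}

\subsection{Bounding the charges}

The proof of the next theorem in~\cite{DJV} also rests on the tangent inequality, but it must compare the optimal schedules with and without job $i$ slot by slot. With Lemma~\ref{lem:dual} this comparison is unnecessary.

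\begin{theorem}\label{thm:charge}
For every $\alpha>1$, every instance, every profile $d$ and every player $i$,
\[
e_i(d)\;\leq\;E(d)-E(d_{-i})\;\leq\;\alpha\,e_i(d).
\]
Consequently the marginal charges add up to at least $E(d)$ and at most $\alpha E(d)$.
\end{theorem}

\begin{proof}
Deleting job $i$ from the optimal schedule shows that $E(d_{-i})\leq E(d)-e_i(d)$. Now take $v=(s_1,\ldots,s_n)$ and delete job $i$ from $L(d,v)$. The first term drops by $\alpha e_i(d)$, and $u$ does not increase. Applying Lemma~\ref{lem:dual} to both instances, we get
\[
E(d_{-i})\;\geq\;L(d_{-i},v_{-i})\;\geq\;L(d,v)-\alpha e_i(d)\;=\;E(d)-\alpha e_i(d).\qedhere
\]
\end{proof}

As noted in~\cite{DJV}, the factor $\alpha$ cannot be lowered. For $n$ jobs of workload $1/n$ with window $[0,1)$ the energy is $1$, while the total charge $n(1-(1-1/n)^\alpha)$ tends to $\alpha$.

\section{Final remarks}

\subsection{Small deviations}

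The proof of Theorem~\ref{thm:prop} uses only arbitrarily small changes of a deadline. So under proportional cost sharing, the unit instance does not even have a profile in which each deadline is a local minimum of its owner's penalty.

\subsection{Other power functions}

Theorem~\ref{thm:prop} remains true if the power $s^\alpha$ is replaced by any non-negative, differentiable, strictly convex function $P(s)$ with $P(0)=0$. In that case $c(x)=xP(1/x)$, and $c'(x)=P(s)-sP'(s)$ for $s=1/x$. This is the value at $0$ of the tangent to $P$ at $s$, which is negative and strictly decreasing in $s$. Hence $c'$ is negative and strictly increasing, and Section~\ref{sec:prop} applies unchanged.

\begin{thebibliography}{9}

\bibitem{AC}
A.~Antoniadis and A.~Cristi.
A near optimal mechanism for energy aware scheduling.
In \emph{Proc.\ of the 11th Symposium on Algorithmic Game Theory (SAGT)}, 2018.

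\bibitem{DJV}
C.~D\"urr, {\L}.~Je\.z, and \'O.~C. V\'asquez.
Mechanism design for aggregating energy consumption and quality of service in speed scaling scheduling.
\emph{Theoretical Computer Science}, 695:28--41, 2017.
Preliminary version in WINE 2013. Our descriptions of its proofs refer to arXiv:1504.03586.

\bibitem{DJV2}
C.~D\"urr, {\L}.~Je\.z, and \'O.~C. V\'asquez.
Scheduling under dynamic speed-scaling for minimizing weighted completion time and energy consumption.
arXiv:1805.11297.

\bibitem{GKP}
A.~Gupta, R.~Krishnaswamy, and K.~Pruhs.
Online primal-dual for non-linear optimization with applications to speed scaling.
In \emph{Proc.\ of the 10th Workshop on Approximation and Online Algorithms (WAOA)}, 2012. arXiv:1109.5931.

\bibitem{MS}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{Vasquez}
\'O.~C. V\'asquez.
Energy in computing systems with speed scaling: optimization and mechanisms design.
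arXiv:1212.6375.

\bibitem{YDS}
F.~Yao, A.~Demers, and S.~Shenker.
A scheduling model for reduced CPU energy.
In \emph{Proc.\ of the 36th Symposium on Foundations of Computer Science (FOCS)}, pages 374--382, 1995.

\end{thebibliography}

\end{document}
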